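# Wyner–Ziv Rate Loss in Sparse Symmetric Stochastic Block Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Hamming rate-distortion function of the stochastic block model (SBM) is given by reverse water-filling when both the encoder and the decoder know the community labels. We ask how far this formula extends to the Wyner–Ziv problem, in which only the decoder knows them. We treat symmetric assortative models with $n$ nodes and constant mean degree. For two communities, deleting edges uniformly at random is optimal to within $o(n)$ exactly when the model is at or below the Kesten–Stigum threshold, and the rate there exceeds the water-filling value by $\Theta(n)$. For $k\to\infty$ communities with $k=o(n/\log n)$, we determine the Wyner–Ziv function to within $o(n\log k)$ for all fixed degree parameters. When $k$ is a power of $n$, it can exceed the water-filling value by an arbitrarily large constant factor.

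## I. Introduction

The receiver of a compressed network may know attributes of the nodes that the sender does not. The SBM, in which edge probabilities depend on hidden community labels, is a natural model for measuring what this knowledge is worth.

Lossless compression of the SBM was studied by Abbe [2] and, in a universal setting, by Bhatt et al. [3]. Delgosha and Anantharam [4] treated distributed compression of sparse marked graphs, and Vippathalla, Badiu and Coon [5] gave the decoder a correlated unlabelled graph. These two works are also lossless.

The closest earlier work is by Wafula, Vippathalla, Coon and Badiu [1], who computed the Hamming rate-distortion function of the SBM conditioned on its labels. They describe their approach as a Wyner–Ziv problem, but their formula assumes that both terminals have the labels. In the problem of Wyner and Ziv [6], only the decoder has them. The bounds in [1] show that the resulting rate loss lies between $0$ and $n\log k$. Zamir's general bound [8], a constant per source symbol, allows a loss of order $n^2$.

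We show that the order $n\log k$ cannot be improved, and we compute the loss in two families of symmetric assortative models of constant mean degree. With two communities, at or below the Kesten–Stigum threshold, a proportional allocation of distortion replaces water-filling. With $k\to\infty$ and $k=o(n/\log n)$, an asymptotically optimal encoder drops, hashes or keeps each edge according to the posterior probability that it lies inside a community. We give the limiting distribution of this probability by a recursion on a random tree.

The labels are shared between edges, so the usual single-letter converse does not apply edge by edge. Instead we run the decoder on locally altered labels and list the edges that it outputs. We use known results on two-community recovery [9]–[12]. For recovery with many communities, see [13]. The hashing step is the approximate membership idea of Bloom [14]. The passage from labellings to random forests is in the spirit of the Edwards–Sokal coupling [15], and the forest measure is the wired arboreal gas, studied on regular trees in [16].

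## II. Preliminaries

Graphs are simple, have vertex set $[n]$, and are identified with their edge sets. Logarithms are natural and $h$ is the binary entropy function.

### A. Stochastic Block Model (SBM)

The labels $X=(X_1,\dots,X_n)$ are i.i.d. with the uniform law $\mathbf p$ on $[k]$. A pair of vertices is *internal* if its labels agree and *external* otherwise. Given $X$, pairs belong to $G$ independently, with respective probabilities

$$w_{\rm in}=\frac{ak+b}{n},\qquad w_{\rm out}=\frac bn .$$

Let $\mathbf W$ be the corresponding $k\times k$ matrix. Throughout, $a,b>0$ are fixed, and either $k=2$, or $k\to\infty$ with $k=o(n/\log n)$. The mean number of edges is $m=(a+b)(n-1)/2$.

For a labelling $x$, let $N(x)$ be the number of internal pairs and $F(x)$ the set of internal edges of $G$. Put $F=F(X)$. Then

$$H(G\mid X)=\binom n2\mathbf p^Th(\mathbf W)\mathbf p=m\log n-\mathbb E|F|\log k+O(n).\tag{1}$$

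Bayes' rule gives

$$\mathbb P(X=x\mid G)\propto\vartheta^{|F(x)|}\zeta^{N(x)},\qquad \vartheta=(1+o(1))\frac{ak+b}{b},\quad 0\le-\log\zeta=O(k/n).\tag{2}$$

By the Chernoff bound, there is a sequence $\eta_n\to0$ such that, with probability tending to one, all community sizes are within $\eta_nn/k$ of $n/k$. We call such labellings *balanced*. Changing a bounded number of labels in a balanced labelling multiplies $\zeta^{N(x)}$ by $1+o(1)$.

### B. Rate-Distortion Theory

A *code* consists of a finite-valued random variable $U$, independent of $X$ given $G$, and a reconstruction $\hat G=g(U,X)$. The Wyner–Ziv function is

$$R_{\rm WZ}(D)=\inf\{I(G;U\mid X):\ \mathbb E|G\triangle\hat G|\le D\}.$$

It is convex and non-increasing. It is the optimal rate for a long sequence of independent graphs [6], and it bounds from below the entropy of the message for a single graph.

When both terminals know $X$, the optimal rate is [1, Theorem 1]

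$$R_{G|X}(D)=\binom n2\mathbf p^T\left[h(\mathbf W)-h(\mathbf D^*)\right]\mathbf p .\tag{3}$$

Here $\mathbf D^*$ is the entrywise minimum of $\mathbf W$, $1-\mathbf W$ and a level $\mu$, chosen so that $\binom n2\mathbf p^T\mathbf D^*\mathbf p=D$. If $R_G$ is the rate without side information, Gray's inequality [7] gives

$$R_{G|X}\le R_{\rm WZ}\le R_G\le R_{G|X}+n\log k.\tag{4}$$

**Lemma 1.** *Let $S\subseteq\Omega$ be random finite sets, with $\Omega$ determined by $Y$. For every $\theta>0$,*

$$H(S\mid Y)\le\mathbb E|S|\log\theta+\mathbb E|\Omega|/\theta .$$

*Proof.* Bound the entropy by the cross-entropy with the law $\theta^{-|S|}(1+1/\theta)^{-|\Omega|}$ on subsets of $\Omega$. ∎

We combine this with the chain rule by describing sets one after another. Up to a total of $O(n)$, arbitrary pairs cost $\log n$ each, internal pairs cost $\log(n/k)$ each once the labels are known, and a subset of a known set of mean size $O(n)$ is free.

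### C. Local Structure

Write $\bar{\mathbb E}\,Y_e=m^{-1}\mathbb E\sum_{e\in G}Y_e$ for the average over edges, and $\bar{\mathbb P}$ for the associated probability. By Cauchy–Schwarz, events of probability $o(1)$ have $\bar{\mathbb P}$-probability $o(1)$. Let $B_r(e)$ be the subgraph induced by the vertices within distance $r$ of $e$.

Let $\mathcal T$ be a random tree with a root edge $e_0=\{i,j\}$, whose ends have depth $0$. The root edge is internal with probability $a/(a+b)$. Independently, every vertex has Poisson($a$) children joined by internal edges and Poisson($b$) children joined by external edges. For $k=2$, replace $(a,b)$ by $(a+b/2,\,b/2)$ in this definition.

Standard breadth-first exploration shows that, for fixed $r$, the $\bar{\mathbb P}$-law of $B_r(e)$ with its edge types converges in total variation to that of $\mathcal T$ cut at depth $r$. If $k\to\infty$, distinct internal components of the ball have distinct labels with probability tending to one.

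In particular, *small edge sets have small neighbourhoods*. For fixed $r$, a random edge set of mean size $\varepsilon n$ has on average at most $\varepsilon'n+o(n)$ edges within distance $r$, where $\varepsilon'\to0$ as $\varepsilon\to0$. Indeed, edges $e$ with at most $K$ edges in $B_{2r+2}(e)$ contribute at most $K\varepsilon n$, and the other edges are rare for large $K$.

## III. Wyner–Ziv Function of the SBM

We write $D=\delta m$ with $0\le\delta\le1$, since the empty reconstruction has distortion $m$. Define

$$R_{\rm thin}(\delta)=\binom n2\mathbf p^T\left[h(\mathbf W)-h(\delta\mathbf W)\right]\mathbf p .$$

**Theorem 1 (Two communities).** *Let $k=2$ and fix $0<\delta<1$.*

1. *If $a^2\le a+b$, then $R_{\rm WZ}(\delta m)=R_{\rm thin}(\delta)+o(n)$. This is attained by deleting each edge independently with probability $\delta$.*
2. *If $a^2>a+b$, then $R_{\rm WZ}(\delta m)\le R_{\rm thin}(\delta)-cn$ for some $c>0$ and all large $n$.*

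*Proof.* See Section IV-A. ∎

**Remark 1.** The boundary $a^2=a+b$ is the Kesten–Stigum threshold. In part 1, $n\delta\mathbf W\ne n\mathbf D^*$, so strict concavity shows that the loss relative to (3) is $\Theta(n)$. For $\delta\le b/(a+b)$ it equals $\delta m[\log2-h(\bar\pi)]+o(n)$, where $\bar\pi=(2a+b)/(2a+2b)$.

For many communities we need a random variable $\Pi$ defined on $\mathcal T$. A vertex is *alive* if an infinite downward path of internal edges starts at it. This has probability $\rho$, the largest solution of $\rho=1-e^{-a\rho}$. A *fork* is a vertex joined by internal edges to at least two alive children. A *core edge* is an edge on a doubly infinite internal path. Thus $e_0$ is a core edge exactly when it is internal and both its ends are alive.

Put $f(z)=az/(a+b+bz)$, with $f(\infty)=a/b$. Let $(z_v)$ be the smallest solution in $[0,\infty]$ of

$$z_v=\infty\ \text{ if $v$ is a fork},\qquad z_v=\sum_{v'\text{ child of }v}f(z_{v'})\ \text{ otherwise}.\tag{5}$$

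With $t_v=z_v/(1+z_v)\in[0,1]$, define

$$\Pi=1\ \text{ if $e_0$ is a core edge},\qquad \Pi=\frac{a(1-t_it_j)}{b+a(1-t_it_j)}\ \text{ otherwise}.\tag{6}$$

If $a\le1$, then $\Pi$ is the constant $\pi_0=a/(a+b)$.

**Theorem 2 (Many communities).** *Let $k\to\infty$ with $k=o(n/\log n)$, and put $\kappa=\log k/\log n$. Define*

$$\psi_\lambda(\pi)=\min\{\lambda,\ \ 1-\kappa+\lambda(1-\pi),\ \ 1-\kappa\pi\}.$$

*Then, uniformly in $0\le\delta\le1$,*

$$R_{\rm WZ}(\delta m)=m\log n\max_{1-\kappa\le\lambda\le1}\{\mathbb E\psi_\lambda(\Pi)-\lambda\delta\}+o(n\log k).\tag{7}$$

*Proof.* See Section IV-B. ∎

**Remark 2.** The three terms of $\psi_\lambda$ are the Lagrangian costs of dropping, hashing and keeping an edge. A hashed edge costs about $\log(n/k)$ and is recovered if it is internal. Hashing is unnecessary when $k\le\sqrt n$.

**Corollary 1.** *Let $k\to\infty$ with $k\le n^{1-\varepsilon}$ for a fixed $\varepsilon>0$, and put $\gamma=\rho-a\rho(1-\rho)$.*

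1. *For fixed $\delta$, the loss $R_{\rm WZ}(\delta m)-R_{G|X}(\delta m)$ is $\Theta(n\log k)$ if*
$$(1-\pi_0)\gamma^2<\delta<1-\pi_0\rho^2,$$
*and is $o(n\log k)$ otherwise.*
2. *If $a\le1$, $\kappa\to\kappa_0\in(0,1)$ and $\delta=1-\pi_0$, then*
$$\frac{R_{\rm WZ}(\delta m)}{R_{G|X}(\delta m)}\to\min\left\{\frac1{\pi_0},\ \frac{1-\kappa_0\pi_0}{1-\kappa_0}\right\}.$$

*Proof.* See Section IV-C. ∎

The last limit is unbounded over the parameters. It equals $10$ for $a=1$, $b=9$ and $k=\lfloor n^{0.95}\rfloor$.

## IV. Proofs of Theorem 1, Theorem 2 and Corollary 1

Every code of distortion at most $m$ has $\mathbb E|\hat G|\le2m$. We use this in both lower bounds.

### A. Proof of Theorem 1

Put $m_1=\bar\pi m=\mathbb E|F|$, $m_0=m-m_1$ and $\varphi(y)=y+y\log\big(\binom n2/(2y)\big)$. Suppose that a random graph $S$ has on average $y_1$ internal and $y_0$ external edges. Optimizing $\theta$ in Lemma 1 gives

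$$H(S\mid X)\le\varphi(y_1)+\varphi(y_0)=\varphi(y)+y\,h(y_1/y),\qquad y=y_0+y_1.\tag{8}$$

Expanding $h$ near zero gives

$$\begin{aligned}H(G\mid X)&=\varphi(m_1)+\varphi(m_0)+O(1),\\ R_{\rm thin}(\delta)&=H(G\mid X)-\varphi(\delta m_1)-\varphi(\delta m_0)+O(1).\end{aligned}\tag{9}$$

**Lower bound:** Let $a^2\le a+b$. We use the following theorem ([9]; see also [10, Section 4]). Broadcast a uniform bit down a Poisson($d$) Galton–Watson tree, flipping it on each edge with probability $q$. If $d(1-2q)^2\le1$, the posterior of the root given the tree and the bits at depth $r$ tends to the uniform law as $r\to\infty$.

Here $d=a+b$ and $1-2q=a/(a+b)$. By (2) and Section II-C, the posterior inside $B_r(e)$ given the outside labels converges to that of the broadcast process. Applying the theorem on both sides of $e$ gives

$$\lim_{r\to\infty}\limsup_{n\to\infty}\bar{\mathbb E}\,\big|\mathbb P(e\in F\mid G,\ X\text{ outside }B_r(e))-\bar\pi\big|=0.\tag{10}$$

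Take a code of distortion at most $\delta m$, and let $Z=G\setminus\hat G$. We may assume that its rate is at most $R_{\rm thin}(\delta)$, so that

$$H(G\mid U,X)\ge\delta m\log n-O(n).\tag{11}$$

We show that a fraction $\bar\pi+o(1)$ of the missing edges is internal.

Fix $r$ and $K$, on which constants may depend. Call a vertex *light* if at most $K$ vertices are within distance $r+1$ of it in $G$. For $G'\subseteq G$, let $L(G')$ consist of the pairs $e$ of light vertices such that $e\in g(U,x')$ for some $x'$ that differs from $X$ only within $G'$-distance $r$ of $e$. Clearly $L(G')\subseteq L(G)$.

Given $G$ and such a pair $e$, group the labellings by their values beyond distance $r$ from $e$. Each group has bounded size, and by (2) its members have posterior probabilities within a constant factor. Hence

$$\mathbb P(e\in L(G)\mid G,U)\le C\,\mathbb P(e\in\hat G\mid G,U),$$

and so $\mathbb E|L(G)|=O(n)$.

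Let $\Xi$ contain each pair with probability $1/2$, independently of everything else. Given $(U,X,\Xi)$, describe $G\cap\hat G$, the light vertices and $Z\setminus\Xi$. These determine $L'=L(G\setminus\Xi)$, so $Z\cap\Xi\cap L'$ is free. Then describe the rest of $Z$. This gives

$$H(G\mid U,X)\le\big(\mathbb E|Z|-\mathbb E|Z\cap\Xi\cap L'|\big)\log n+O(n).$$

We also have $\mathbb E|Z|+\mathbb E|\hat G\setminus G|\le\delta m$. By (11), each of

$$\delta m-\mathbb E|Z|,\qquad\mathbb E|\hat G\setminus G|,\qquad\mathbb E|Z\cap\Xi\cap L'|$$

is therefore $O(n/\log n)$. An edge $e\in Z\cap L(G)$ belongs to $\Xi\cap L'$ whenever it is the only edge of $B_r(e)$ in $\Xi$. This has probability at least $2^{-4K^2}$, so $\mathbb E|Z\cap L(G)|=o(n)$.

An edge of $G$ with light ends that is outside $L(G)$ belongs to $Z$. Thus, among edges with light ends, $Z$ and $G\setminus L(G)$ differ by $o(n)$ edges on average. Membership of $e$ in $L(G)$ depends only on $G$, $U$ and the labels outside $B_r(e)$. Apply (10), letting $n$, then $K$, then $r$ tend to infinity. We obtain

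$$\mathbb E|Z\cap F|=\bar\pi\,\mathbb E|Z|+o(n).$$

Lemma 1 with $\theta=\log n$ gives $H(\hat G\setminus G\mid\hat G)=o(n)$. Since $\varphi$ is increasing in the relevant range, (8) yields

$$H(G\mid U,X)\le H(Z\mid X)+o(n)\le\varphi(\delta m)+\delta m\,h(\bar\pi)+o(n).$$

By (8) and (9), the rate is at least $R_{\rm thin}(\delta)-o(n)$.

**Achievability of the lower bound:** Let $a,b$ now be arbitrary. Put

$$\pi_e=\mathbb P(e\in F\mid G),\qquad V=\mathbb E\sum_{e\in G}(\pi_e-\bar\pi)^2 .$$

For $0\le\varepsilon\le\min\{\delta,1-\delta\}/2$, keep each edge independently with probability $1-\delta+\varepsilon(\pi_e-\bar\pi)$. Let $U=\hat G$ be the kept graph.

Since $\bar{\mathbb E}\pi_e=\bar\pi$, the distortion is $\delta m$. On average, $U$ has $(1-\delta)m_1+\varepsilon V$ internal edges and $(1-\delta)m_0-\varepsilon V$ external edges. Taylor's theorem gives $H(U\mid G)\ge mh(\delta)-C\varepsilon^2V$. By (8), (9) and concavity of $\varphi$,

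$$\begin{aligned}I(G;U\mid X)&=H(U\mid X)-H(U\mid G)\\&\le R_{\rm thin}(\delta)-\varepsilon V\log(m_1/m_0)+C\varepsilon^2V+O(1).\end{aligned}$$

Taking $\varepsilon=0$ completes part 1. As $m_1/m_0$ is a constant greater than one, part 2 follows with a small fixed $\varepsilon$ once we show $V=\Omega(n)$.

Let $a^2>a+b$ and write the labels as $\pm1$. Put each edge into $G_2$ independently with a small fixed probability $\eta$, so that $G_1=G\setminus G_2$ is still above the threshold. By [11], [12], there is an estimator $\hat x(G_1)\in\{\pm1\}^n$ with $|\sum_i\hat x_iX_i|=\Omega(n)$ with probability tending to one.

Given $(X,G_1)$, a pair outside $G_1$ lies in $G_2$ with probability $\eta w+O(n^{-2})$, where $w$ is its edge probability. Consequently

$$\mathbb E\sum_{\{i,j\}\in G_2}\hat x_i\hat x_j\big(\mathbf 1_{X_i=X_j}-\bar\pi\big)=\frac{\eta(a+b)\bar\pi(1-\bar\pi)}{n}\,\mathbb E\Big(\sum_i\hat x_iX_i\Big)^2+O(1)=\Omega(n).$$

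Conditioning on $(G_1,G_2)$ bounds the left side by $\mathbb E\sum_{e\in G}|\pi_e-\bar\pi|\le\sqrt{mV}$. Hence $V=\Omega(n)$. ∎

### B. Proof of Theorem 2

Let $1-\kappa\le\lambda\le1$. If $\kappa\le1/2$, the second term of $\psi_\lambda$ is at least the third, and we discard it. For every $\kappa$, the terms in use are then $2\kappa$-Lipschitz in $\pi$ and take values in $[1-\kappa,1+\kappa]$.

We first approximate $\Pi$ in two ways. Run (5) upward from depth $r\ge1$. Starting with $0$ at every vertex of depth $r$ gives values $\underline z$. Starting with $\infty$ at alive vertices and $0$ at the others gives values $\overline z\ge\underline z$. Define $\underline t,\overline t,\underline\Pi_r,\overline\Pi_r$ from these as in (6).

**Lemma 2.** *We have $\mathbb P(e_0\text{ is internal}\mid\overline\Pi_r,\underline\Pi_r)=\overline\Pi_r$. Both approximations converge to $\Pi$ in $L^1$. In particular, $\mathbb E\Pi=\pi_0$.*

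*Proof.* Consider $Y=(\overline z,\underline z)$ at a vertex $r$ levels above the starting depth. We claim that $\mathbb P(\text{alive}\mid Y)=\overline t$. This is clear for $r=0$.

Suppose that it holds for the children. Given their values of $Y$, the events "joined internally and alive" are independent, with odds $a\overline t/(a+b-a\overline t)=f(\overline z)$. Let $\nu$ count these events. Summing the odds over the children shows that, for every function $\alpha\ge0$,

$$\mathbb E[\alpha(Y);\nu=1]=\mathbb E[\overline z\,\alpha(Y);\nu=0].\tag{12}$$

Since $\nu\ge2$ exactly when $\overline z=\infty$, the claim follows.

Given $Y_i,Y_j$, the root edge is external with probability $b/(a+b)$. It is internal but not a core edge with probability $a(1-\overline t_i\overline t_j)/(a+b)$. This proves the first assertion.

By monotonicity, $\underline z$ increases to $z$, so $\underline\Pi_r\to\Pi$. For $a\le1$ all values of $\underline z$ and $\overline z$ vanish. For $a>1$ and $r\ge1$, put $\Delta_r=\mathbb E[\overline z-\underline z;\nu=0]<\infty$. Given $\nu=0$, the children's values form a Poisson process with density $a+b-a\overline t$ relative to the law of $Y$. Forks contribute no difference, so (12) gives

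$$\begin{aligned}\Delta_{r+1}&=(1-\rho)\,\mathbb E\big[(a+b-a\overline t)(f(\overline z)-f(\underline z))\big]\\&=(1-\rho)\,\mathbb E\big[(a+b+b\overline z)(f(\overline z)-f(\underline z));\nu=0\big]\le a(1-\rho)\Delta_r .\end{aligned}$$

For a supercritical Poisson branching process, $a(1-\rho)<1$. Finally, (12) gives $\mathbb E[\overline t-\underline t]\le\Delta_r\to0$. ∎

**Lower bound:** Take a code of distortion at most $\delta m$. Fix integers $s>r\ge1$ and $K$, on which constants may depend. A vertex is now *light* if at most $K$ vertices are within distance $s+1$ of it in $G$.

A *pattern* $A$ for a pair $e$ of light vertices consists of an ordering $(i,j)$ of $e$ and disjoint nonempty vertex sets $A_1,\dots,A_u$ such that:

- $i\in A_1$ and $j\notin A_1$;
- each set is connected in $F$ and lies within $F$-distance $s$ of $e$;
- the set $J$ of edges of $F$ that leave one of these sets forms a forest, without parallel edges, when each set is contracted to a point and all remaining vertices are contracted to one extra point.

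Let $\xi=(\xi_2,\dots,\xi_{2K})$ be uniform labels, independent of each other and of everything else. Obtain $X^A$ from $X$ by giving $A_l$ the label $\xi_l$ for $l\ge2$, and then giving $A_1$ the current label of $j$.

Let $L$ be the set of pairs $e$ such that $e\in g(U,X^A)$ for some pattern $A$ for $e$. We set $L=\emptyset$ unless $X$ is within $2K$ label changes of a balanced labelling. Note that $L$ is determined by $U,X,F,\xi$ and the set of light vertices.

**Lemma 3.** $\mathbb E|L|=O(nk)$.

*Proof.* Fix $G,U,e$. There are boundedly many possibilities for $(A,J)$. Fix one, and fix a labelling $x'$.

Consider the labellings $x$ that have this pattern and this $J$, and that can be changed into $x'$. They agree with $x'$ outside the sets $A_l$, are constant on each $A_l$, and agree across the edges of $J$. The contracted forest has $u-|J|$ components avoiding the extra point, so there are at most $k^{u-|J|}$ such labellings.

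Each satisfies $F(x)\setminus J\subseteq F(x')$. If it also meets the balance condition, (2) gives $\mathbb P(x\mid G)\le Ck^{|J|}\mathbb P(x'\mid G)$. The probability over $\xi$ of obtaining $x'$ is at most $k^{1-u}$. Multiplying the three bounds gives $Ck\,\mathbb P(x'\mid G)$.

Sum over the $x'$ with $e\in g(U,x')$ and over $(A,J)$ to get

$$\mathbb P(e\in L\mid G,U)\le C'k\,\mathbb P(e\in\hat G\mid G,U).$$

Summing over $e$ proves the lemma. ∎

We next show that an external edge is about as likely to be listed as it would be to be decoded if it were internal, or more so.

Call $e=\{i,j\}\in G$ *regular* if its ends are light and $B_{s+1}(e)$ is a tree. In this tree, call a vertex alive if a downward internal path from it reaches depth $s$. Define forks, the core property of $e$, and $\overline\Pi_r(e)$ with this meaning of alive.

For a regular edge that is not a core edge, explore downward from $e$, stopping at forks and at depth $r$. Let $T$ be the explored tree, including $e$. Its *anchors* are its forks and its alive vertices of depth $r$. The *block* of any other vertex of $T$ is its component in $F\setminus T$. Blocks lie at depths less than $s$.

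A set $\omega\subseteq T$ is *admissible* if it connects no two anchors. The set $F\cap T$ is admissible: an internal path between anchors would either make $e$ a core edge or have a fork as its top vertex.

Let the data $\mathcal D_e$ consist of $G$, $U$, $T$, the anchors, the blocks and the labels outside the blocks. Call the data *good* if both of the following hold:

- some labelling with these data is balanced;
- the anchors, together with the other vertices outside the blocks that are adjacent to a block, have distinct labels.

The vertices in the second condition lie in distinct internal components of the ball. By Section II-C, data that are not good have $\bar{\mathbb P}$-probability $o(1)$. For an irregular edge or a regular core edge, $\mathcal D_e$ records only $G$, $U$ and that status.

**Lemma 4.** *Uniformly over codes and good data, $\mathbb P(e\in F\mid\mathcal D_e)=\overline\Pi_r(e)+o(1)$. If this probability is positive, then*

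$$\mathbb P(e\notin L\mid\mathcal D_e,\ e\notin F)\le\mathbb P(e\notin\hat G\mid\mathcal D_e,\ e\in F)+o(1).$$

*Proof.* A labelling $x$ has the given data exactly when it has the given outside labels, is constant on blocks, makes every edge outside $T$ that leaves a block external, and makes $F(x)\cap T$ admissible.

Suppose there are $u_0$ blocks. An admissible $\omega$ has $u_0-|\omega|$ components without an anchor. For good data, it therefore arises from $(1+O(1/k))k^{u_0-|\omega|}$ labellings. By (2), each has weight proportional to $(1+o(1))(ak/b)^{|\omega|}$.

The conditional law of $(F\cap T,X)$ is thus within $o(1)$ in total variation of the following *reference law*. Choose an admissible $\omega$ with probability proportional to $(a/b)^{|\omega|}$. Give each component, with its blocks, the label of its anchor, or an independent uniform label if it has none.

Consider the same weights on the subtree below a vertex $v$. Call $v$ *tied* if it is an anchor or is connected to one in this subtree. Splitting at $v$ shows that the odds of being tied obey (5), because

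$$\frac{(a/b)z}{1+z+a/b}=f(z).$$

The odds therefore equal $\overline z_v$. Given $e\notin\omega$, the two sides of $e$ are independent. Given $e\in\omega$, they have the same law conditioned on not both being tied. It follows that $e\in\omega$ has probability $\overline\Pi_r(e)$.

This proves the first assertion. The quantity $\overline\Pi_r(e)$ takes finitely many values, all less than one. It vanishes only if $i$ and $j$ are both anchors, in which case $e\in F$ is impossible. Otherwise both conditionings preserve the $o(1)$ error, and we may work with the reference law.

We claim that, when both cases are possible, the configurations below $v$ given "untied" and given "tied" can be coupled so that the first is obtained from the second by deleting edges in the component of $v$.

In the untied case, the branches at the children are independent. In the tied case, exactly one child $v'$ is tied and joined to $v$. Given $v'$, the other branches have the same law as in the untied case, and we couple them identically. On the branch of $v'$, sample from the untied case whether $\{v,v'\}$ is present and whether $v'$ is tied. If $v'$ is tied, use the same configuration below it. If not, use induction. This proves the claim.

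Now draw $\omega^0$ given $e\notin\omega$. If $i,j$ are not both tied, put $\omega^1=\omega^0\cup\{e\}$. Otherwise draw their statuses conditioned on not both being tied, apply the claim on each side that becomes untied, and add $e$. Then $\omega^1$ has the law of $\omega$ given $e\in\omega$. Moreover, $\omega^1\setminus\{e\}$ arises from $\omega^0$ by deletions within the components of $i$ and $j$.

Take the resulting pieces of these two components that have no anchor, and enlarge them by their blocks. One contains an end of $e$; call it $A_1$. These sets form a pattern, because the two original components are disjoint trees with at most one anchored piece each.

If $X$ has the reference law given $\omega^0$, then $X^A$ has the reference law given $\omega^1$. Apart from the $o(1)$ error already noted, $e\notin L$ implies $e\notin g(U,X^A)$. This proves the inequality. ∎

For each edge put $\pi=\mathbb P(e\in F\mid\mathcal D_e)$ and

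$$\begin{aligned}q_1&=\mathbb P(e\notin\hat G\mid\mathcal D_e,\ e\in F),\\ q_0&=\mathbb P(e\notin\hat G\mid\mathcal D_e,\ e\notin F),\\ q&=\mathbb P(e\notin\hat G\cup L\mid\mathcal D_e,\ e\notin F).\end{aligned}$$

Probabilities conditioned on null events are set to zero.

Given $(U,X,\xi)$, describe $G\cap\hat G$, the light vertices and the missing internal edges. These determine $F$, and hence $L$. By Lemmas 1 and 3, missing external edges in $L$ cost $\log k$ each. The remaining edges cost $\log n$ each. Thus

$$H(G\mid U,X)\le m\log n\ \bar{\mathbb E}\big[(1-\kappa)\pi q_1+(1-\pi)(\kappa q_0+(1-\kappa)q)\big]+O(n).$$

The distortion constraint gives $\delta\ge\bar{\mathbb E}[\pi q_1+(1-\pi)q_0]$. Together with (1), this yields

$$I(G;U\mid X)+\lambda\delta m\log n\ge m\log n\ \bar{\mathbb E}\Lambda-O(n),$$

where

$$\Lambda=1-\kappa\pi+(\lambda-1+\kappa)\pi q_1+(1-\pi)\big[(\lambda-\kappa)q_0-(1-\kappa)q\big].$$

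Replace $q_1$ by $q$. The result is affine on the triangle $0\le q\le q_0\le1$, and its corner values are the three terms of $\psi_\lambda(\pi)$. Since $0\le\lambda-1+\kappa\le\kappa$,

$$\Lambda\ge\psi_\lambda(\pi)-\kappa\,\pi(q-q_1)_+ .$$

Regular core edges have $\pi=1$ and $q=0$. By Lemma 4, therefore,

$$\bar{\mathbb E}\,\pi(q-q_1)_+\le\bar{\mathbb P}(e\text{ is irregular})+o(1).$$

Let $n,K,s,r$ tend to infinity, in that order. Irregular edges become negligible. By Section II-C and Lemmas 2 and 4, the law of $\pi$ converges weakly to that of $\Pi$. Since $\psi_\lambda$ is $2\kappa$-Lipschitz and $\kappa\log n=\log k$, all errors are $o(n\log k)$, uniformly in $\lambda$ and $\delta$. This proves the lower bound in (7).

**Achievability of the lower bound:** The encoder draws $X'$ from the posterior (2), independently of $X$ given $G$. Put $F'=F(X')$. Let $\mathcal C_s$ be the set of middle edges of paths of $2s+1$ edges in $F$, and define $\mathcal C'_s$ from $F'$ in the same way. The next lemma says that the sample finds the core edges.

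**Lemma 5.** $\displaystyle\lim_{s\to\infty}\limsup_{n\to\infty}\ \mathbb E|\mathcal C_s\triangle\mathcal C'_s|/m=0$.

*Proof.* Write $\operatorname{comp}(S)$ for the number of components of a graph $S$ on $[n]$.

*Step 1: an entropy count.* Given $(X,G)$, let $x$ be uniform among the $k^{\operatorname{comp}(F)}$ labellings that are constant on components of $F$. Then $F(x)\supseteq F$, and the mean of $N(x)$ is at most $N(X)+n^2/k$. By (2) and Jensen's inequality,

$$1/\mathbb P(X\mid G)\ge k^{\operatorname{comp}(F)}\zeta^{N(X)+n^2/k}.$$

As $(X',G)$ has the law of $(X,G)$, we obtain

$$H(X'\mid G)\ge\mathbb E\operatorname{comp}(F')\log k-O(n).$$

Next describe $X$, $F$, $F\cap F'$, $X'$, $F'\setminus F$ and the rest of $G$, in this order. The labelling $X'$ costs $\log k$ per component of $F\cap F'$, and each edge of $F'\setminus F$ costs $\log(n/k)$. Comparing with (1),

$$H(X,X',G)\le H(X,G)+\mathbb E\big[\operatorname{comp}(F\cap F')-|F'\setminus F|\big]\log k+O(n).$$

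The left side equals $H(X,G)+H(X'\mid G)$. Therefore

$$\mathbb E\big[|F'\setminus F|-\operatorname{comp}(F\cap F')+\operatorname{comp}(F')\big]=o(n).\tag{13}$$

If the edges of $F'\setminus F$ are deleted from $F'$ in any order, the bracket in (13) counts the deletions that do not split a component.

*Step 2: most of $\mathcal C'_s$ is internal.* Give the edges of $F'$ independent uniform times in $[0,1]$. Call an edge *robust* if, in the graph of edges with later times, each of its ends lies in a component with at least $\sigma$ vertices. Let $\beta_\sigma(e)$ be the probability of this given $F'$. It depends only on a bounded-radius neighbourhood of $e$.

Delete the robust edges of $F'\setminus F$ first, in increasing order of time. During this phase, every split increases by one the number of components with at least $\sigma$ vertices. So there are at most $n/\sigma$ splits, and (13) gives

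$$\mathbb E\sum_{e\in F'\setminus F}\beta_\sigma(e)\le n/\sigma+o(n).$$

On $\mathcal T$, define $\beta_\infty\le\beta_\sigma$ by requiring infinite components. Almost surely $\beta_\infty(e_0)>0$ when $e_0$ is a core edge, because $\rho$ is continuous in $a$.

Separate the edges according to whether $\beta_\sigma(e)\ge\varepsilon$. Letting $n\to\infty$, then $\sigma\to\infty$, then $\varepsilon\to0$, we get

$$\limsup_{n\to\infty}\mathbb E|\mathcal C'_s\setminus F|/m\le\varepsilon_s,\qquad\varepsilon_s:=\mathbb P(e_0\in\mathcal C_s,\ e_0\text{ is not a core edge}).$$

Clearly $\varepsilon_s\to0$.

*Step 3: comparison of the two sets.* Every edge of $\mathcal C'_{s+s'}$ is the middle of a path of $2s+1$ edges in $\mathcal C'_{s'}$. It therefore belongs to $\mathcal C_s$ unless it is within distance $s$ of $\mathcal C'_{s'}\setminus F$. Small edge sets have small neighbourhoods, so these exceptions are negligible as $s'\to\infty$.

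Also $\limsup_n\mathbb E|\mathcal C'_s\setminus\mathcal C'_{s+s'}|/m\le\varepsilon_s$. Hence $\limsup_n\mathbb E|\mathcal C'_s\setminus\mathcal C_s|/m\le\varepsilon_s$. Symmetry between $X$ and $X'$ completes the proof. ∎

Suppose that $e_0$ is not a core edge. A vertex of $\mathcal T$ with no fork among its ancestors is then a fork exactly when it meets a core edge. Hence $\underline\Pi_r$ is a function of the depth-$r$ tree and the set of core edges in it.

The encoder applies this function to $B_r(e)$ and $\mathcal C'_s$, and calls the result $\hat\pi_e$. It uses $0$ if the ball is not a tree. By Lemma 5 and Section II-C, as $n\to\infty$ and then $s\to\infty$,

$$(\hat\pi_e,\mathbf 1_{e\in F})\text{ under }\bar{\mathbb P}\ \longrightarrow\ (\underline\Pi_r,\mathbf 1_{e_0\text{ internal}})\quad\text{in total variation}.\tag{14}$$

For $\pi\in[0,1]$, let $\ell_\pi(\cdot)$ be an affine term of $\psi_\lambda$, among those in use, that is smallest at $\pi$. The encoder drops, hashes or keeps $e$ according as $\ell_{\hat\pi_e}$ is the first, second or third term. Let $\chi$ be an independent uniformly random map from pairs to $[Q]$, where $Q=\lceil(n^2/k)\log k\rceil$. Put

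$$U=(G_{\rm keep},\ \chi,\ \chi(G_{\rm hash})).$$

The decoder outputs $G_{\rm keep}$ and all internal pairs whose image lies in $\chi(G_{\rm hash})$.

False edges occur only when hashing is used, and so only when $\kappa>1/2$. Their mean number is then at most

$$\mathbb E[N(X)|G|]/Q=O(n^3/k)/Q=O(n/\log n).$$

The rate is at most $H(G_{\rm keep}\mid X)+H(\chi(G_{\rm hash}))$. By Lemma 1 with $\theta=(n/k)\log k$, the second term is at most $\mathbb E|G_{\rm hash}|\log(n/k)+O(n\log\log k)$. Therefore

$$I(G;U\mid X)+\lambda\log n\ \mathbb E|G\triangle\hat G|\le m\log n\ \bar{\mathbb E}\,\ell_{\hat\pi_e}(\mathbf 1_{e\in F})+o(n\log k).$$

All costs lie in an interval of length $2\kappa$. By (14), the average on the right may be replaced by its value on $\mathcal T$, with an error that is an arbitrarily small multiple of $\kappa$. By Lemma 2, that value is

$$\mathbb E\,\ell_{\underline\Pi_r}(\overline\Pi_r)\le\mathbb E\psi_\lambda(\Pi)+2\kappa\,\mathbb E\big[|\overline\Pi_r-\underline\Pi_r|+|\underline\Pi_r-\Pi|\big].$$

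Letting $r\to\infty$ gives, uniformly in $\lambda$,

$$\inf_D\{R_{\rm WZ}(D)+\lambda D\log n\}\le m\log n\ \mathbb E\psi_\lambda(\Pi)+o(n\log k).\tag{15}$$

Dropping every edge proves (15) for $0\le\lambda<1-\kappa$, and keeping every edge proves it for $\lambda>1$. The function

$$\Phi(\lambda)=\mathbb E\psi_\lambda(\Pi)-\lambda\delta$$

is non-decreasing in the first range and non-increasing in the second. Its maximum over $\lambda\ge0$ is thus attained in $[1-\kappa,1]$.

For $\delta>0$, apply (15) with $-\lambda\log n$ equal to the slope of a supporting line of $R_{\rm WZ}$ at $\delta m$. For $\delta=0$, use $R_{\rm WZ}(0)\le H(G\mid X)$ and $\lambda=1$. This proves the upper bound in (7). ∎

### C. Proof of Corollary 1

Expanding (3) as in (1) gives

$$\begin{aligned}R_{G|X}(\delta m)&=(1-\delta)m\log n-\min\{\pi_0,1-\delta\}\,m\log k+O(n)\\&=m\log n\,\max\{\Phi(1-\kappa),\Phi(1)\}+O(n).\end{aligned}$$

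The function $\Phi$ is concave. Its right derivative at $1-\kappa$ is $1-\mathbb P(\Pi=1)-\delta$, and its left derivative at $1$ is $\mathbb P(\Pi=0)-\delta$. Its maximum therefore exceeds both endpoint values exactly when

$$\mathbb P(\Pi=0)<\delta<1-\mathbb P(\Pi=1).$$

By (6), $\Pi=1$ exactly for a core edge, which has probability $\pi_0\rho^2$. Also $\Pi=0$ exactly for an external edge between two forks, which has probability $(1-\pi_0)\gamma^2$.

Substitute $\lambda=1-\kappa\tau$. The excess of the maximum over the endpoint values, divided by $\kappa$, is then constant for $0<\kappa\le1/2$ and continuous for $1/2\le\kappa\le1-\varepsilon$. This proves part 1.

If $a\le1$, then $\Pi=\pi_0$. As a function of $\delta$, $\max\Phi$ is the lower convex envelope of the points

$$(0,\,1-\kappa\pi_0),\qquad(1-\pi_0,\,1-\kappa),\qquad(1,\,0).$$

At $\delta=1-\pi_0$ it equals $\min\{1-\kappa,\ \pi_0(1-\kappa\pi_0)\}$, while the conditional coefficient is $\pi_0(1-\kappa)$. This proves part 2. ∎

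## V. Conclusion and Future Work

The water-filling formula of [1] holds with decoder-only labels up to the error $n\log k$ in (4). We showed that this order is attained in symmetric assortative models of constant mean degree. For $k\to\infty$ with $k\le n^{1-\varepsilon}$, we identified exactly the fixed distortion levels at which it is attained.

The Wyner–Ziv function to within $o(n)$ is not determined here for two communities above the Kesten–Stigum threshold, or for fixed $k\ge3$. The encoder in Theorem 2 samples from the posterior, and we make no claim about its running time. When $a>1$, it would be interesting to know whether efficient encoders suffer a further loss.
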